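# Propagation of Chaos in Single-index Networks at Dimension-free Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the width $m$ of a one-hidden-layer network must grow with the dimension $d$ for the network to follow its mean-field limit through polynomially long training. For a well-specified even single-index model with information exponent $k\ge4$, Glasgow, Wu and Bruna showed that $m\ge d^{13k}$ suffices. We prove that no dependence on $d$ is needed. On the learning time scale $d^{k/2-1}$, the function error and the average parameter error are $O(\sqrt{\log m/m})$, uniformly in $d$. We also identify their limiting laws at scale $m^{-1/2}$. Individual neurons behave differently. Each leaves the initial saddle with a random delay of order $d^{k/2-1}/\sqrt m$, given by an integrated Brownian bridge. As a result, chaos propagates along whole trajectories only above the sharp threshold $m\asymp d^{k-2}$.

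## 1 Introduction

**Training at Infinite Width.** Consider the network
$$f(x)=\frac1m\sum_{i=1}^m\sigma(\langle w_i,x\rangle),\qquad w_i\in\mathbb S^{d-1},$$
trained by spherical gradient flow. As $m\to\infty$, the distribution of its neurons approaches the solution of a mean-field equation [MMN18, CB18]. Each neuron then has a *twin*, which starts at the same point and moves in the mean-field velocity. Propagation of chaos [Szn91] asks how far the network and its neurons stray from these limits.

**The Cost of Long Training.** Grönwall's inequality gives bounds that are dimension-free but exponential in time [MMM19]. Refinements reach times of order $\log d$ [MHD+23]. A single-index target with information exponent $k>2$, however, takes time $d^{k/2-1}$ to learn [BGJ21].

Glasgow, Wu and Bruna [GWB25] reached this horizon with $m\ge d^{13k}$ neurons. They bound the amplification of a perturbation at one neuron by a polynomial in $d$, and they choose $m$ large enough that every neuron stays near its twin. The later uniform-in-time theorem of [GB26] gives polynomial width when the time integral of the root loss is $O(\log d)$. Here that integral is at least of order $d^{k/2-1}$.

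The polynomial amplification is real. This leaves two questions. *Must the width pay for it? And does a network that follows its limit consist of neurons that follow their twins?*

### 1.1 Our Contributions

The answer to both questions is no. We work in the single-index model of [GWB25], over times of order $d^{k/2-1}$.

1. **The width can be independent of the dimension.** The function error and the average distance between neurons and twins are $O(\sqrt{\log m/m})$, with no relation between $m$ and $d$ (Theorem 1). A width depending only on the activation and the accuracy tracks the mean-field predictor for all time (Corollary 1).
2. **The fluctuations are explicit.** After scaling by $\sqrt m$, both errors converge to functionals of one Brownian bridge. The same bridge determines each neuron's delay (Theorem 2).
3. **Trajectories have a sharp threshold.** If $m\gg d^{k-2}$, a typical neuron stays near its twin throughout. If $1\ll m\ll d^{k-2}$, a typical neuron that learns the target is at some moment nearly orthogonal to its twin (Theorem 3).

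**Remark.** The third result shows that an argument which keeps all neurons near their twins cannot go below width $d^{k-2}$. Our proof compares the *quantiles* of neurons, which remain close even when their positions do not.

**Outline.** Section 2 gives the setting and Section 3 the results. Section 4 explains the proof, and Section 5 discusses its scope. Complete proofs are in the appendices.

**Notations.** We write $\mathbb E_j=\frac1m\sum_j$, $\mathbb E_j'=\frac1m\sum_{j\ne i}$, $\omega(\psi)=\int\psi\,d\omega$ and $P_w^\perp=I-ww^\top$. Functions of the input carry the Gaussian $L^2$ norm. Throughout,
$$\kappa=d^{-1/2},\qquad T=d^{k/2-1}=\kappa^{2-k},\qquad \beta=\sqrt{\log m/m}.$$
We work on a horizon $[0,\bar\tau T]$ with $\bar\tau$ fixed but arbitrary. Constants $C$ depend only on $\sigma$ and $\bar\tau$, and we assume $m,d\ge C$.

## 2 Setting and Preliminaries

### 2.1 The Two Dynamics and Their Coupling

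The input is standard Gaussian and the target is $f^*(x)=\sigma(\langle w^*,x\rangle)$, with $w^*\in\mathbb S^{d-1}$. The activation $\sigma=\sum_{l=k}^K\sigma_l\mathrm{He}_l$ is an even polynomial with $\sigma_k\ne0$ and $k\ge4$. Set
$$q_l=l!\,\sigma_l^2,\qquad q(z)=\sum_lq_lz^l,\qquad g=q',\qquad g_0=kq_k.$$
Then $\mathbb E_x\,\sigma(\langle w,x\rangle)\sigma(\langle w',x\rangle)=q(\langle w,w'\rangle)$. For $f_\rho=\int\sigma(\langle w,\cdot\rangle)\,d\rho(w)$, the loss $\frac12\|f_\rho-f^*\|^2$ induces the velocity
$$\nu(w,\rho)=P_w^\perp\Big(g(\langle w,w^*\rangle)w^*-\int g(\langle w,w'\rangle)\,w'\,d\rho(w')\Big).$$

The mean-field law $\rho_t$ starts from the uniform measure and is transported by $\nu(\cdot,\rho_t)$. The finite network has neurons $\hat w_i(t)$, initialized i.i.d. uniformly, with empirical law $\hat\rho_t$. They move with the velocity $\hat\nu(\cdot,\hat\rho_t)$ of the training loss. The data enter only through
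$$\epsilon_n=\sup_{w,\rho}\|\hat\nu(w,\rho)-\nu(w,\rho)\|,$$
which is zero for population training. The twin $\bar w_i(t)$ starts at $\hat w_i(0)$ and moves with $\nu(\cdot,\rho_t)$. The coupling error is $\Delta_t(i)=\hat w_i(t)-\bar w_i(t)$.

### 2.2 Latitudes and Meridians

Write points of the sphere as $w(\theta,u)=aw^*+cu$, where $a=\sin\theta$, $c=\cos\theta$, and $u\perp w^*$ is a unit vector. We call $\theta$ the *latitude* and $u$ the *meridian*. At initialization they are independent, $u$ is uniform, and $\theta$ has a law $\mu_0$ with density proportional to $c^{d-2}$ on $(-\pi/2,\pi/2)$. For $0\le p\le l$, define
$$A=\sqrt{a^2+\kappa^2},\qquad\psi_{l,p}=a^{l-p}c^p,\qquad q_{l,p}=q_l\binom lp,\qquad\chi_p=\mathbb E\langle u,u'\rangle^p,$$
where $u,u'$ are independent and uniform. Thus $0\le\chi_p\le C\kappa^p$, and $\chi_p=0$ for odd $p$. The binomial theorem gives
$$q(\langle w,w'\rangle)=\sum_{l,p}q_{l,p}\,\psi_{l,p}(\theta)\psi_{l,p}(\theta')\langle u,u'\rangle^p.\tag{2.1}$$

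By rotational symmetry, twin $i$ stays on its initial meridian $u_i$. Its latitude $\bar\theta_i$ moves with velocity $v(\cdot\,;\mu_t)$, where $\mu_t$ is the latitude law of $\rho_t$ and
$$v(\theta;\omega)=c\,g(a)-\sum_{l,p}q_{l,p}\,\chi_p\,\omega(\psi_{l,p})\,\psi_{l,p}'(\theta).\tag{2.2}$$
Let $F_t$ and $\varphi_t$ be the distribution function and density of $\mu_t$. The *quantiles* $Q_i=F_t(\bar\theta_i(t))$ do not depend on $t$, and they are i.i.d. uniform on $[0,1]$. Their empirical process is $B_m(y)=\sqrt m\,(\mathbb E_j\mathbf 1(Q_j\le y)-y)$.

## 3 Main Results: Three Scales of Error

### 3.1 Intuition and Key Challenges

**A Shared Clock.** A neuron waits near the equator for a time of order $T$. It then crosses to a pole $\pm w^*$ in time of order one. If a fraction $r$ of the neurons is still waiting, the residual is about $rf^*$. In the variables $x=a/\kappa$ and $\tau=t/T$, a waiting neuron therefore obeys $dx/d\tau\approx g_0rx^{k-1}$. It escapes when the clock $\int r\,d\tau$ reaches
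$$\Sigma(x_0)=\frac{|x_0|^{2-k}}{(k-2)g_0}.$$
This motivates the definitions
$$H(s)=\mathbb P_{x_0\sim\mathcal N(0,1)}[\Sigma(x_0)>s],\qquad S'=H(S),\quad S(0)=0,\qquad r(\tau)=H(S(\tau)).\tag{3.1}$$
The function $r$ decreases from $1$ to $0$, with $r'<0$ for $\tau>0$. For large $\tau$, $r(\tau)\asymp\tau^{-1/(k-1)}$.

Sampling perturbs the clock by $m^{-1/2}$. This shifts escape times by $T/\sqrt m$, which may far exceed the crossing time. Yet at any given moment it changes the escaped fraction by only $m^{-1/2}$.

**What Must Be Controlled.** Finite neurons do not stay on their meridians. A crossing neuron can exert a force of order $1/m$, while a waiting neuron feels a signal of order $d^{-(k-1)/2}$. At constant width the former is far larger. We must show that it never reaches the waiting neurons in a harmful direction, and we cannot linearize around the twins.

### 3.2 Theorem Statements

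**Theorem 1 (Dimension-free Propagation of Chaos).** *Fix $\bar\tau>0$. There is $C=C(\sigma,\bar\tau)$ such that for all $m,d\ge C$, with probability at least $1-1/m$ over the initialization,*
$$\sup_{t\le\bar\tau T}\Big(\|f_{\hat\rho_t}-f_{\rho_t}\|+\mathbb E_i\|\Delta_t(i)\|\Big)\le C\Big(\sqrt{\frac{\log m}{m}}+d^{(k-1)/2}\epsilon_n\Big).$$
*Moreover, for each fixed $\tau$, $\|f_{\rho_{\tau T}}-f^*\|\to r(\tau)\|f^*\|$ as $d\to\infty$.*

Since $r(\tau)\to0$, the horizon covers training to any fixed accuracy, as in [GWB25, Theorem 2].

**Corollary 1 (All Times).** *Let $\epsilon_n=0$ and $\delta>0$. There is $m_0=m_0(\sigma,\delta)$ such that for all $m,d\ge m_0$, with probability at least $1-1/m$,*
$$\sup_{t\ge0}\|f_{\hat\rho_t}-f_{\rho_t}\|\le\delta\qquad\text{and}\qquad\sup_{t\ge m_0T}\|f_{\hat\rho_t}-f^*\|\le\delta.$$

To describe the fluctuations, let $\mathbb B$ be a standard Brownian bridge and put
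$$X(\tau)=-\int_0^\tau\frac{\mathbb B(r(s))}{r(s)}\,ds,\qquad Y(\tau)=\mathbb B(r(\tau))-r'(\tau)X(\tau).$$
Let $\tau_1$ be independent of $\mathbb B$, with $\mathbb P[\tau_1>\tau]=r(\tau)$. Let $\hat t$ and $\bar t$ be the first times at which $|\langle\hat w_1,w^*\rangle|$ and $|\langle\bar w_1,w^*\rangle|$ are at least $1/2$.

**Theorem 2 (Exact Fluctuations).** *Let $\epsilon_n=0$, and let $m,d\to\infty$ with $\log m=o(\sqrt d)$. Fix $\tau>0$ and set $t=\tau T$. Then, jointly in distribution,*
$$\begin{aligned}
\text{(a)}\quad& m\,\|f_{\hat\rho_t}-f_{\rho_t}\|^2\ \Rightarrow\ \|f^*\|^2\big(r(\tau)+Y(\tau)^2\big),\\
\text{(b)}\quad& \sqrt m\;\mathbb E_i\,\mathrm{dist}(\hat w_i(t),\bar w_i(t))\ \Rightarrow\ \tfrac\pi2\,|r'(\tau)X(\tau)|,\\
\text{(c)}\quad& \sqrt m\,(\hat t-\bar t)/T\ \Rightarrow\ X(\tau_1),
\end{aligned}$$
*where $\mathrm{dist}$ is the geodesic distance.*

In particular, the dependence on $m$ in Theorem 1 is optimal up to $\sqrt{\log m}$, for both errors.

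**Theorem 3 (Threshold for Trajectories).** *Under the assumptions of Theorem 2, for every $\bar\tau>0$,*
$$\sup_{t\le\bar\tau T}\|\Delta_t(1)\|\ \Rightarrow\ \begin{cases}0&\text{if }m/d^{k-2}\to\infty,\\ \sqrt2\cdot\mathbf 1(\tau_1<\bar\tau)&\text{if }m/d^{k-2}\to0.\end{cases}$$

For $\sigma=\mathrm{He}_4$, constant width reproduces the mean-field predictor, while the trajectories require $m\gg d^2$.

## 4 Overview of Proof Ideas

### 4.1 A Flux Bound

A *driver* is a weakly continuous path $(\omega_t)_{t\le\bar\tau T}$ of probability measures on $\mathbb R$. Its *transported law* is the image of $\mu_0$ under the flow of $v(\cdot\,;\omega_t)$. We denote the density of this law by $\varphi^\omega_t$.

**Lemma 1 (Flux Bound).** *There is $\delta_0=\delta_0(\sigma,\bar\tau)>0$ such that $\int c^2\varphi_t^\omega\ge2\delta_0$ for every driver. Call a driver admissible if $\omega_t(c^2)\ge\delta_0$ for all $t$. In particular, $(\mu_t)$ is admissible. For every admissible driver,*
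$$\varphi^\omega_t(\theta)\,cA^{k-1}\le C/T\qquad\text{and}\qquad\int|a|\,c\,\varphi_t^\omega\,d\theta\le C\kappa.\tag{4.1}$$

This is the form taken, at the level of densities, by the self-concordance property of [GWB25]. They show that the flow stretches distances by about $(a_t/a_s)^{k-1}$. The density falls by the same factor, and the two effects cancel in the quantile coordinate. A velocity error $\eta\,cA^{k-1}$ changes a quantile at rate at most $C\eta/T$, so Grönwall's inequality costs only a constant over time $\bar\tau T$.

### 4.2 Reduction to One Dimension

Let $\mathcal G$ be the event on the initialization defined in Lemma 3, which has probability at least $1-1/m$. Put
$$\varepsilon=\sqrt\kappa\,\beta+m^{-2/3}+\kappa^{1-k}\epsilon_n.$$

**Proposition 1 (Neurons Keep Their Meridians and Quantiles).** *Suppose $\mathcal G$ holds and $\varepsilon\le1/C$. There are an admissible driver $\hat\mu_t$, whose transported law has distribution function $\tilde F_t$, and latitudes $\theta_i^*(t)\in(-\pi/2,\pi/2)$, such that for all $i$ and $t\le\bar\tau T$,*
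$$\|\hat w_i-w(\theta_i^*,u_i)\|+|\tilde F_t(\theta_i^*)-Q_i|+W_1(\hat\mu_t,\mathbb E_j\delta_{\theta_j^*})\le C\varepsilon.$$

The proof measures the error in each inner product $\langle\hat w_i,\hat w_j\rangle$ relative to its natural size $A_iA_j+\kappa$. In this scale, the interaction is a positive semi-definite matrix of rank one plus a small remainder. The remainder is small because, by (4.1), few neurons are crossing at any time. As in [GWB25], positivity is what controls the neurons that have already reached the teacher.

### 4.3 From Quantiles to Delays

In the regime of Theorem 2, $\varepsilon=o(m^{-1/2})$. The latitude fluctuations therefore come from the scalar function $\tilde F_t-F_t$. In the limit it is governed by a linear equation forced by the empirical process $B_m$. Dividing this quantile error by the mean-field flux gives the delay.

## 5 Discussion of the Results

**Averaged and Squared Errors.** The potential in [GWB25] has an $L^1$ form because the errors $\|\Delta_t(i)\|$ are very uneven. Our results quantify this. In the regime of Theorem 2, $m(\mathbb E_i\|\Delta_t(i)\|)^2$ stays of order one. In contrast, $m\,\mathbb E_i\|\Delta_t(i)\|^2$ is at least of order $\min(T,\sqrt m)$ (Appendix E.4).

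**Finite Data.** Theorem 1 asks that $\epsilon_n$ be small compared with $d^{-(k-1)/2}$, the initial speed of a typical twin. Whenever the estimate $\epsilon_n=\tilde O(\sqrt{d/n})$ used in [GWB25] applies, this means $n\gg d^k$ up to logarithms, in place of $d^{11k}$. We do not prove that estimate here. For polynomial activations, its range of validity depends on the degree.

**Scope.** We use the one-dimensional structure of the problem, so our results do not replace the general conditional theorem of [GWB25]. The constant in Theorem 1 depends on $\bar\tau$, and Corollary 1 gives no explicit rate.

## 6 Conclusion

In the well-specified even single-index model, polynomially long training does not force the width to grow with the dimension. The sensitivity of individual neurons appears as a random delay, which is negligible for the predictor and visible in trajectories below width $d^{k-2}$. Two questions remain open: the optimal rate when the supremum is taken over both time and dimension, and the extension to multi-index targets, where no quantile coordinate is available.

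## A Additional Related Works

**Reduced dynamics.** Reductions of wide networks to their overlaps with the teacher appear in [ASKL23, BMZ23], with errors that grow exponentially in time. That many abrupt transitions can add up to a smooth learning curve is central to [RNWL25], where the transitions belong to different teacher neurons. The clock (3.1) is analogous to Sellke's threshold construction for epidemics [Sel83].

**Fluctuations.** Central limit theorems in fixed dimension are proved in [SS20, CRBV20]. Theorem 2 lets dimension and time diverge, and it covers widths at which neurons separate from their twins. For fixed data, [WY26] construct examples that need exponential width, and they find a random delay caused by an instability. Passing from a finite horizon to all times by monotonicity of the loss, as in Corollary 1, is also done there.

## B The One-dimensional Dynamics

Since $\psi_{l,p}'=(l-p)a^{l-p-1}c^{p+1}-p\,a^{l-p+1}c^{p-1}$, we have
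$$\kappa^p|\psi_{l,p}'|\le CA^{k-1}\cdot\begin{cases}|c|+\kappa&p=1,\\ \kappa^2|c|&p=l,\\ |c|&\text{otherwise.}\end{cases}\tag{B.1}$$
Only even $p$ occur in (2.2), so $v=c\,R(a)$ for an odd polynomial $R$. Separating the terms with $p=0$ gives
$$R(a)=\sum_llq_l\big(1-\omega(a^l)\big)a^{l-1}+R_1(a),\qquad R_1(0)=0,\qquad|R_1'|\le C\kappa^2A^{k-4}.\tag{B.2}$$
The last bound holds because the coefficient of $a^j$ in $R_1$ is $O(\kappa^{\max(2,k-1-j)})$.

### B.1 Proof of Lemma 1

By (B.2), $|v|\le C|a|A^{k-2}$ for every driver. A trajectory with $|a(0)|\le\kappa e^{-C\bar\tau}$ therefore stays in $\{|a|\le\kappa\}$. These initial points have $\mu_0$-mass at least $1/C$, which gives $\delta_0$.

For an admissible driver, $1-\omega_t(a^l)\ge\omega_t(c^2)\ge\delta_0$. Hence there is a constant $C_0\ge 1$ such that
$$\operatorname{sgn}(a)R(a)\ge A^{k-1}/C\qquad\text{for }|a|\ge C_0\kappa.\tag{B.3}$$
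Along a trajectory, the continuity equation gives
$$\frac d{dt}\log\big(\varphi_t^\omega\,cA^{k-1}\big)=-c^2A^{k-1}\,\partial_a\big(R/A^{k-1}\big).\tag{B.4}$$
Since $\partial_a(a/A)=\kappa^2/A^3$, (B.2) yields $|\partial_a(R/A^{k-1})|\le C(\kappa^2A^{-3}+A)$.

While $|a|\le C_0\kappa$, the right side of (B.4) is thus $O(1/T)$. Afterwards $d|a|/dt\ge c^2A^{k-1}/C$, so its remaining integral is at most $C\int_\kappa^1(\kappa^2a^{-3}+1)\,da\le C$ in absolute value. Initially,
$$\varphi_0\,cA^{k-1}\le C\kappa^{-1}e^{-(d-1)a^2/2}A^{k-1}\le C\kappa^{k-2}.$$
This proves the first bound in (4.1). The second follows from it, since $\int A^{2-k}d\theta\le C\kappa^{3-k}$ for $k\ge4$. ∎

### B.2 The Limit $d\to\infty$

Let $\mathsf n$ be the standard Gaussian density. For $x_0\ne0$, define $\tau(x_0)$ by $S(\tau(x_0))=\Sigma(x_0)$. Differentiating (3.1) gives
$$|H'(S(\tau(x_0)))|=2g_0\,\mathsf n(x_0)|x_0|^{k-1},\qquad r'=H'(S)\,r.\tag{B.5}$$
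For $s<\tau(x_0)$, let $x(s)$ have the sign of $x_0$ and satisfy $\Sigma(x(s))=\Sigma(x_0)-S(s)$.

**Lemma 2 (Scaling Limit).** *Let $d\to\infty$. Let $\omega_t$ be admissible drivers with $\sup_t|(\omega_t-\mu_t)(\psi_{l,p})|\to0$ for all $l,p$.*

*(a) Let $\bar\theta_t$ be a mean-field trajectory with $\bar\theta_0/\kappa\to x_0\ne0$. Locally uniformly in $s<\tau(x_0)$,*
$$\bar\theta_{sT}/\kappa\to x(s),\qquad\kappa\,\varphi^\omega_{sT}(\bar\theta_{sT})\to\mathsf n(x_0)\big(x_0/x(s)\big)^{k-1}.$$
*For $s>\tau(x_0)$, $\bar\theta_{sT}\to\operatorname{sgn}(x_0)\pi/2$.*

*(b) If $t/T\to\tau$, then $\mu_t$ converges weakly to $r(\tau)\delta_0+\frac{1-r(\tau)}2(\delta_{\pi/2}+\delta_{-\pi/2})$, a mixture of point masses.*

*(c) If $t/T\to\tau>0$ and $\theta_d\to\theta\in(0,\pi/2)$, then $T\varphi_t(\theta_d)\,v(\theta_d;\mu_t)\to|r'(\tau)|/2$.*

**Proof.** By (4.1), $\omega_t(\psi_{l,p})\to0$ uniformly in $t$ when $0<p<l$. Hence the velocity of $x=\theta/\kappa$ in the time $s=t/T$ is
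$$\kappa^{1-k}v(\kappa x;\omega_{sT})=g_0\big(1-\mu_{sT}(a^k)\big)x^{k-1}+o(1).$$
This holds in $C^1$ on compact sets of $x$, uniformly in $s$, and also for $\omega=\mu$.

The clocks $S_d(s)=\int_0^s(1-\mu_{s'T}(a^k))\,ds'$ have slopes in $[1/C,1]$. Pass to a subsequence on which they converge uniformly to some $S_\infty$. After a time change, the flows converge in $C^1$ to the flow of $dx/dS=g_0x^{k-1}$, up to its blow-up at $S=\Sigma(x_0)$. That flow has derivative $(x/x_0)^{k-1}$, and the initial density of $x$ converges locally uniformly to $\mathsf n$.

By (B.3), for $L\ge C_0$ the passage from $|a|=L\kappa$ to $c=1/L$ takes time at most $C(TL^{2-k}+\log L)$. Letting $L\to\infty$ proves (a) and (b) with $S_\infty$ in place of $S$. Part (b) then gives $S_\infty'=H(S_\infty)$. Since $H>0$, this equation has a unique solution, so $S_\infty=S$.

For (c), consider the trajectory through $\theta_d$ at time $t$. By (a) and monotonicity of the flow, $\bar\theta_0/\kappa\to x_0>0$ with $\tau(x_0)=\tau$. At time $sT$ with $s<\tau$, part (a) and (B.5) give
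$$T\varphi\,c\,g(a)\to|H'(S(\tau))|/2.$$
Now use (B.4) with $g(a)$ in place of $A^{k-1}$. Since $\mu_t(a^k-a^l)=O(\kappa)$ by (4.1), we have $|\partial_a(R/g)|\le C(\kappa+\kappa^2a^{-3})$ for $a\ge\kappa$. For $s$ near $\tau$, the logarithm of $\varphi\,c\,g(a)$ therefore changes by $O(\kappa+x(s)^{-2})$ between times $sT$ and $t$. Let $s\uparrow\tau$. Finally, $v/(cg(a))\to r(\tau)$ at $\theta_d$, and (B.5) completes the proof. ∎

## C Concentration Lemmas

Let $z_{ij}=\langle u_i,u_j\rangle/\kappa$ and $u_{j|i}=P^\perp_{u_i}u_j$. A *mark* is one of the following families $(M_j)_{j\le m}$, with $i,i'\in[m]$ and $0\le p\le K$ fixed:
$$z_{ij}^p-\kappa^{-p}\chi_p,\qquad z_{ij}^p\,u_{j|i},\qquad z_{ij}^p\,\langle u_{i'},u_{j|i}\rangle/\kappa,\qquad u_j^{\otimes p}-\mathbb Eu^{\otimes p}.$$
We set $M_j=0$ when $j$ equals a fixed index appearing in the formula.

**Lemma 3 (Concentration on Quantile Intervals).** *There is an event $\mathcal G$, not depending on $\bar\tau$ and of probability at least $1-1/m$, on which $\|B_m\|_\infty\le C\sqrt{\log m}$ and, for every mark and every interval $I\subset[0,1]$,*
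$$\|\mathbb E_jM_j\mathbf 1(Q_j\in I)\|\le C\big(\beta\sqrt{|I|}+m^{-2/3}\big),\tag{C.1}$$
$$\mathbb E_j(1+\|M_j\|^2)\mathbf 1(Q_j\in I)\le C\big(|I|+m^{-2/3}\big).\tag{C.2}$$

**Proof.** The first bound follows from $\mathbb P[\|B_m\|_\infty>y]\le2e^{-2y^2}$ [Mas90]. Chernoff's bound on intervals with endpoints in $m^{-1}\mathbb Z$ shows that, with probability $1-m^{-2}$, every $I$ contains at most $C(m|I|+\log m)$ quantiles.

Condition on the quantiles and on the meridians with fixed indices. The $M_j$ are then independent. They are centered, since the reflection $u_{j|i}\mapsto-u_{j|i}$ preserves $z_{ij}$. By sub-Gaussianity on the sphere, their $L^s$ norms are at most $Cs^C$.

For independent centered $\xi_j$ in a Hilbert space and $s\ge2$, [Pin94, Theorem 4.1] gives, with an absolute constant,
$$\Big\|\sum_j\xi_j\Big\|_{L^s}\le C\Big(\sqrt{s\textstyle\sum_j\mathbb E\|\xi_j\|^2}+s\,\big\|\max_j\|\xi_j\|\big\|_{L^s}\Big).$$
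Take $s=10\log m$ and apply Markov's inequality. A union bound over the $O(m^2)$ marks and the $O(m^2)$ index sets $\{j:Q_j\in I\}$ gives (C.1), because $(\log m)^C/m\le Cm^{-2/3}$. The same argument applied to $\|M_j\|^2-\mathbb E\|M_j\|^2$ gives (C.2). ∎

**Lemma 4 (Averaging).** *Assume $\mathcal G$. Let $\tilde\mu$ have a positive density on $(-\pi/2,\pi/2)$ and distribution function $\tilde F$, and put $\tilde\theta_j=\tilde F^{-1}(Q_j)$. For every mark:*

*(a) If $\theta_j'\in(-\pi/2,\pi/2)$ and $|\tilde F(\theta_j')-Q_j|\le s$ for all $j$, then $\mathbb E_j(1+\|M_j\|)|\theta_j'-\tilde\theta_j|\le C(s+m^{-2/3})$.*

*(b) $\|\mathbb E_j\psi_{l,p}(\tilde\theta_j)M_j\|\le C\big(\beta\sqrt{\tilde\mu(|\psi_{l,p}|)}+m^{-2/3}\big)$.*

*(c) For Lipschitz $\psi$, $\ \mathbb E_j\psi(\tilde\theta_j)-\tilde\mu(\psi)=-m^{-1/2}\int\psi'\,B_m(\tilde F)\,d\theta$.*

**Proof.** For (a), use $|\theta_j'-\tilde\theta_j|\le\int\mathbf 1(|\tilde F(\theta)-Q_j|\le s)\,d\theta$ and (C.2). For (b), write $\psi=\int_0^1[\mathbf 1(\psi>y)-\mathbf 1(\psi<-y)]\,dy$. Each level set is a union of at most two intervals, so (C.1) and Jensen's inequality apply. Part (c) is integration by parts. ∎

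Lemma 4 is deterministic on $\mathcal G$, so $\tilde\mu$ may depend on the initialization.

## D Proof of Proposition 1

### D.1 Decomposition and Bootstrap Hypothesis

Let $\alpha_i=\langle\hat w_i,w^*\rangle$, $s_{ij}=\langle\hat w_i,\hat w_j\rangle$ and $h(z)=zg(z)$. The finite dynamics read
$$\dot{\hat w}_i=-\lambda_i\hat w_i+g(\alpha_i)w^*-\mathbb E_j'g(s_{ij})\hat w_j+\boldsymbol\epsilon_i,\qquad\lambda_i=h(\alpha_i)-\mathbb E_j'h(s_{ij}),$$
where $\boldsymbol\epsilon_i$ is continuous in time and $\|\boldsymbol\epsilon_i\|\le\epsilon_n\le\varepsilon\kappa^{k-1}$. Define $\gamma_i$ by
$$\dot\gamma_i=-\lambda_i\gamma_i-\mathbb E_j'g(s_{ij})\gamma_j\kappa z_{ij},\qquad\gamma_i(0)=\langle\hat w_i(0),u_i\rangle.$$
The remainder $E_i=\hat w_i-\alpha_iw^*-\gamma_iu_i$ is orthogonal to $w^*$, starts at zero, and satisfies
$$\dot E_i=-\lambda_iE_i-\mathbb E_j'g(s_{ij})E_j+G_i,\qquad G_i=P_{w^*}^\perp\boldsymbol\epsilon_i-\mathbb E_j'g(s_{ij})\gamma_ju_{j|i}.\tag{D.1}$$

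Write $(\gamma_i,\alpha_i)=\varrho_i(\cos\theta_i,\sin\theta_i)$, with $\varrho_i>0$ and $\theta_i(t)\in\mathbb R$ continuous, starting at $\bar\theta_i(0)$. Let $a_i,c_i,A_i$ be the values of $a,c,A$ at $\theta_i$. The terms with $\lambda_i$ cancel in the equation for the angle:
$$\varrho_i\dot\theta_i=c_i\big(g(\alpha_i)+\langle\boldsymbol\epsilon_i,w^*\rangle\big)-\mathbb E_j'g(s_{ij})\varrho_j\,(c_ia_j-a_ic_j\kappa z_{ij}).\tag{D.2}$$
Our driver is $\hat\mu_t=\mathbb E_j\delta_{\theta_j(t)}$. Denote its transported law by $\tilde\mu_t$, with distribution function $\tilde F_t$ and density $\tilde\varphi_t$. Put $\tilde\theta_j=\tilde F_t^{-1}(Q_j)$.

Let $\eta_i=\dot\theta_i-v(\theta_i;\hat\mu_t)$, $W_{ij}=A_iA_j+\kappa$ and $Z_{ij}=1+|z_{ij}|$. We track three nondecreasing quantities:
$$\mathcal E(t)=\sup_{[0,t]}\max_{i,i'}\Big(\frac{|\langle u_{i'},E_i\rangle|}{W_{ii'}}+\frac{\|E_i\|^2}{A_i^2}\Big),\qquad\mathcal N(t)=\sup_{[0,t]}\max_i\frac{|\eta_i|}{A_i^{k-1}(|c_i|+\kappa)},$$
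$$\mathcal J(t)=\varepsilon+\kappa\,\mathcal N(t)+\frac1T\int_0^t\mathcal N(s)\,ds.$$

Let $\iota>0$ be a small constant. *No constant $C$ below depends on $\iota$.* We may assume $\kappa+\beta+\varepsilon\le\iota^2$. We work on an initial time interval where
$$\mathcal E+\mathcal N\le\iota\qquad\text{and}\qquad\hat\mu_t(c^2)\ge\delta_0.\tag{$\star$}$$
There $\mathcal J\le C\iota$, and Lemma 1 applies.

The identity $1=\varrho_i^2+2\gamma_i\langle u_i,E_i\rangle+\|E_i\|^2$ gives $|\varrho_i-1|\le C\mathcal E$. For $j\ne i$, set $s_{ij}^0=a_ia_j+c_ic_j\kappa z_{ij}$. Then
$$s_{ij}=\varrho_i\varrho_js^0_{ij}+\gamma_i\langle u_i,E_j\rangle+\gamma_j\langle u_j,E_i\rangle+\langle E_i,E_j\rangle.$$
Since $|s^0_{ij}|\le W_{ij}Z_{ij}$ and $|g'(z)|\le C|z|^{k-2}$ on $[-1,1]$, we obtain
$$|s_{ij}-s_{ij}^0|\le C\mathcal E\,W_{ij}Z_{ij},\qquad|g(s_{ij})\varrho_j-g(s_{ij}^0)|\le C\mathcal E\,(W_{ij}Z_{ij})^{k-1}.\tag{D.3}$$
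The second bound also holds without $\varrho_j$. We will repeatedly use $W_{ij}\le CA_i$, and the bound $\mathbb E_j'Z_{ij}^k\le C$ from (C.2).

### D.2 The Motion of One Neuron

Let $t_i$ be the first time at which $c_i\le\kappa$. Before $t_i$, (B.3) and $(\star)$ give
$$\frac d{dt}|\theta_i|\ge c_iA_i^{k-1}/C\qquad\text{whenever }|a_i|\ge C_0\kappa.\tag{D.4}$$
After $t_i$, the neuron remains in the interval $\{|c|\le\kappa\}$ around a pole. Indeed, at its endpoints the inward drift is at least $\kappa/C$, while $|\eta_i|\le C\iota\kappa$. In particular, $A_i(s)\le CA_i(t)$ for $s\le t$.

Define $\theta_i^*$ to equal $\theta_i$ until $t_i$, and to follow $v(\cdot\,;\hat\mu_t)$ afterwards. On $\{|c|\le\kappa\}$ we have $\partial_\theta v=-aR+c^2R'\le-1/C$, so
$$|\theta_i-\theta_i^*|\le C\kappa\,\mathcal N.\tag{D.5}$$
The time derivative of $\tilde F_t(\theta_i^*)$ is $\tilde\varphi_t(\theta_i)\eta_i$ before $t_i$, and zero afterwards. Since $c_i\ge\kappa$ before $t_i$, the flux bound gives
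$$|\tilde F_t(\theta_i^*)-Q_i|\le\frac CT\int_0^t\mathcal N(s)\,ds.\tag{D.6}$$

Next, (D.3) gives $\lambda_i=h(a_i)-\mathbb E_jh(a_ia_j)+O(\iota A_i^k+\kappa A_i^{k-1})$. By admissibility, the main term is at least $\delta_0h(a_i)$. With $\lambda_*=h(1)-\mathbb E_jh(a_j)\ge1/C$, it follows that
$$\lambda_i\ge A_i^k/C-C\kappa^k,\qquad|\lambda_i-\lambda_*|\le C(|c_i|+\iota).\tag{D.7}$$
Consequently, for $s\le t$,
$$e^{-\int_s^t\lambda_i}\le C,\qquad\int_0^te^{-\int_s^t\lambda_i}A_i(s)^{k-1}\,ds\le CA_i(t).\tag{D.8}$$
The first bound uses $\kappa^kT\le1$. For the second, times with $|a_i|\le C_0\kappa$ contribute $C\kappa^{k-1}T=C\kappa$. Times with $C_0\kappa\le|a_i|\le1/2$ contribute $C|a_i(t)|$, by (D.4). The remaining times form a final interval on which $\lambda_i\ge1/C$ and $A_i\ge1/2$.

### D.3 Averages over Neurons

By (D.5), (D.6) and Lemma 4(a), $\mathbb E_j(1+\|M_j\|)|\theta_j-\tilde\theta_j|\le C\mathcal J$. For $0<p<l$, (4.1) gives $\tilde\mu_t(|\psi_{l,p}|)\le C\kappa$. Lemma 4(b) therefore yields
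$$\|\mathbb E_j\psi_{l,p}(\theta_j)M_j\|\le\begin{cases}C\mathcal J&0<p<l,\\ C(\mathcal J+\beta)&p=l.\end{cases}\tag{D.9}$$
Lemma 4(c) and Lemma 1 give $\mathbb E_jA_j|c_j|\le C\iota$ and
$$\hat\mu_t(c^2)\ge2\delta_0-C\iota.\tag{D.10}$$
By Cauchy–Schwarz and (C.2),
$$\mathbb E_jA_j|c_j|\,(1+\|M_j\|)\le C\sqrt\iota.\tag{D.11}$$

### D.4 The Angular Error and the Forcing

In (D.2), replace $s_{ij}$ by $s_{ij}^0$, $\alpha_i$ by $a_i$, and each $\varrho$ by $1$. The error is controlled by (D.3) and the bound $|c_ia_j-a_ic_j\kappa z_{ij}|\le(|c_i|+\kappa)Z_{ij}$. The summand becomes $\partial_{\theta_i}q(s_{ij}^0)$. Expanding it by (2.1) and subtracting (2.2), we get
$$\eta_i=-\sum_{l}\sum_{p\ge1}q_{l,p}\,\kappa^p\psi_{l,p}'(\theta_i)\,\mathbb E_j'\psi_{l,p}(\theta_j)\big(z_{ij}^p-\kappa^{-p}\chi_p\big)+O\big((\mathcal E+\varepsilon)A_i^{k-1}(|c_i|+\kappa)\big).$$
The omitted term $j=i$ is absorbed because $1/m\le\varepsilon$. Now apply (B.1) and (D.9). Since $\kappa^2\beta\le\varepsilon$,
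$$\mathcal N\le C(\mathcal E+\mathcal J).\tag{D.12}$$

We turn to the forcing $G_i$. The same replacement turns the sum in $G_i$ into
$$\sum_l\sum_{p=0}^{l-1}lq_l\binom{l-1}p\,a_i^{l-1-p}c_i^p\kappa^p\;\mathbb E_j'\psi_{l,p+1}(\theta_j)\,z_{ij}^p\,u_{j|i}.\tag{D.13}$$
Each prefactor is $O(A_i^{k-1})$, and it is $O(\kappa^{k-1})$ when $p+1=l$. By (D.3) and (D.9),
$$\|G_i\|\le C(\mathcal J+\mathcal E)A_i^{k-1}+C\beta\kappa^{k-1}.\tag{D.14}$$

Its overlaps with the meridians satisfy the sharper bound
$$|\langle u_{i'},G_i\rangle|\le C(\mathcal J+\sqrt\iota\,\mathcal E)\big(A_{i'}A_i^{k-1}+\kappa^{k-1}\big).\tag{D.15}$$
The data error clearly satisfies (D.15), and it is the only term when $i'=i$. For $i'\ne i$, we use $W_{ij}^{k-1}\le C(A_i^{k-1}A_j+\kappa^{k-1})$ and split the sum into three parts.

- The term $j=i'$ is at most $C(W_{ii'}Z_{ii'})^{k-1}/m$. Applying (C.2) to a single point gives $Z_{ii'}^{k-1}/m\le C\varepsilon$.
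- For the other $j$, the expression (D.13) contributes at most $C\kappa(\mathcal JA_i^{k-1}+\beta\kappa^{k-1})$. This is (D.9) for marks of the third kind.
- For these $j$, the replacement costs at most $C\kappa\,\mathcal E(\sqrt\iota A_i^{k-1}+\kappa^{k-1})$, by (D.3), (D.11) and (C.2).

Since $\kappa\le A_{i'}$, $\kappa\beta\le\varepsilon$ and $\kappa\le\sqrt\iota$, these bounds prove (D.15).

### D.5 Stability of the Linear System

**Lemma 5 (Transverse Stability).** *Assume $(\star)$ on $[0,t]$. Let $\phi>0$ and $\varsigma\ge0$. Suppose the scalars $y_i$ satisfy $y_i(0)=0$ and*
$$\dot y_i=-\lambda_iy_i-\mathbb E_j'g(s_{ij})y_j+e_i,\qquad|e_i|\le\phi A_i^{k-1}+\varsigma/T.$$
*Then $|y_i|\le C(\phi A_i+\varsigma)$ on $[0,t]$.*

**Proof.** By scaling, take $\phi=1$. Let $L=\sup_{[0,t]}\max_i|y_i|/(A_i+\varsigma)$. Decompose the interaction as
$$g(s_{ij})\mathbf 1(j\ne i)=\frac{g(a_i)g(a_j)}{g(1)}+V_{ij}.$$
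Then $|V_{ii}|\le CA_i^{k-1}$. For $j\ne i$, we combine (D.3) with the two estimates
$$|g(s_{ij}^0)-g(a_ia_j)|\le C(A_i^{k-1}A_j+\kappa^{k-1})|c_j|Z_{ij}^{k-1},\qquad\Big|g(a_ia_j)-\frac{g(a_i)g(a_j)}{g(1)}\Big|\le C|a_i|^{k-1}|a_j|c_j^2.$$
The first is the mean value theorem. The second holds because the polynomial is divisible by $a_i^{k-1}a_j(1-a_j^2)$. Using (D.11) and $\kappa^{k-1}=\kappa/T$, we obtain
$$\mathbb E_j|V_{ij}|(A_j+\varsigma)\le C\sqrt\iota\,\big((1+\varsigma)A_i^{k-1}+\varsigma/T\big).$$
With $b=\mathbb E_jg(a_j)y_j/g(1)$, the system becomes
$$\dot y_i=-\lambda_iy_i-g(a_i)b+\tilde e_i,\qquad|\tilde e_i|\le C(1+\sqrt\iota L)\big((1+\varsigma)A_i^{k-1}+\varsigma/T\big).\tag{D.16}$$

Now differentiate $b$. We have $|\frac d{dt}g(a_i)|\le C|a_ic_i|$, and (D.7) gives $|g(a_i)(\lambda_i-\lambda_*)|\le C(|a_ic_i|+\iota)$. Both have average $O(\iota)$ over $i$. Therefore
$$\dot b=-\Big(\lambda_*+\frac{\mathbb E_ig(a_i)^2}{g(1)}\Big)b+O\big((1+\varsigma)(1+\sqrt\iota L)\big).$$
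The damping is at least $1/C$, so $|b|\le C(1+\varsigma)(1+\sqrt\iota L)$. Insert this in (D.16) and apply (D.8). This gives $L\le C(1+\sqrt\iota L)$, and hence $L\le C$ for small $\iota$. ∎

### D.6 Closing the Bootstrap

Apply Lemma 5 to the projections of (D.1) on $u_{i'}$ and on an arbitrary fixed unit vector. By (D.14), (D.15) and $A_{i'}(s)\le CA_{i'}(t)$,
$$|\langle u_{i'},E_i\rangle|\le C(\mathcal J+\sqrt\iota\,\mathcal E)W_{ii'},\qquad\|E_i\|\le C(\mathcal J+\mathcal E)A_i+C\beta\kappa.\tag{D.17}$$
Since $\beta^2\le C\varepsilon$, these give $\mathcal E\le C\mathcal J+C\sqrt\iota\,\mathcal E$, so $\mathcal E\le C\mathcal J$. By (D.12), $\mathcal N\le C\mathcal J$ as well. Absorbing the term $\kappa\mathcal N$ leaves
$$\mathcal N(t)\le C\varepsilon+\frac CT\int_0^t\mathcal N(s)\,ds.$$
Grönwall's inequality gives $\mathcal E+\mathcal N+\mathcal J\le C\varepsilon\le C\iota^2$. Together with (D.10), this strictly improves $(\star)$ when $\iota$ is small.

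At time zero, $\mathcal E=0$ and $\theta_j=\tilde\theta_j$. The derivations of (D.9), (D.10) and (D.12) then apply directly with $\varepsilon$ in place of $\mathcal J$, so $(\star)$ holds strictly. By continuity it holds on $[0,\bar\tau T]$. The proposition follows from (D.5), (D.6), (D.17) and $|\varrho_i-1|\le C\mathcal E$. ∎

## E Proofs of the Main Results

### E.1 Proofs of Theorem 1 and Corollary 1

The left side in Theorem 1 is bounded, so we may assume $\varepsilon\le1/C$. Work on $\mathcal G$. By Proposition 1 and Lemma 4(a),
$$\mathbb E_i\|\hat w_i-w(\tilde\theta_i,u_i)\|+W_1(\hat\mu_t,\mathbb E_j\delta_{\tilde\theta_j})\le C\varepsilon.\tag{E.1}$$
Let $D_t=\tilde F_t-F_t$. Lemma 4(c) and integration by parts give
$$(\hat\mu_t-\mu_t)(\psi_{l,p})=-\int\psi_{l,p}'\,\big[m^{-1/2}B_m(\tilde F_t)+D_t\big]\,d\theta+O(\varepsilon).\tag{E.2}$$
Along any mean-field trajectory $\bar\theta_s$, the value $F_s(\bar\theta_s)$ is constant. Differentiating $\tilde F_s(\bar\theta_s)$ therefore gives
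$$D_t(\bar\theta_t)=\int_0^t\sum_{l,p}q_{l,p}\,\chi_p\,(\tilde\varphi_s\psi_{l,p}')(\bar\theta_s)\,(\hat\mu_s-\mu_s)(\psi_{l,p})\,ds.\tag{E.3}$$
By (B.1), (4.1) and $\chi_1=0$, we have $\chi_p\tilde\varphi_s|\psi_{l,p}'|\le C/T$. Inserting (E.2) in (E.3) and using Grönwall's inequality,
$$\|D_t\|_\infty+|(\hat\mu_t-\mu_t)(\psi_{l,p})|\le C\big(m^{-1/2}\|B_m\|_\infty+\varepsilon\big)\le C(\beta+\varepsilon).\tag{E.4}$$
Since $|\tilde F_t(\bar\theta_i)-Q_i|\le\|D_t\|_\infty$, Lemma 4(a) and (E.1) give $\mathbb E_i\|\Delta_t(i)\|\le C(\beta+\varepsilon)$.

For the function error, let $\tilde\rho_t$ be the empirical law of the points $w(\tilde\theta_i,u_i)$. The map $w\mapsto\sigma(\langle w,\cdot\rangle)$ is $\sqrt{g(1)}$-Lipschitz, so $\|f_{\hat\rho_t}-f_{\tilde\rho_t}\|\le C\varepsilon$. With $M_j^p=u_j^{\otimes p}-\mathbb Eu^{\otimes p}$, (2.1) gives
$$\|f_{\tilde\rho_t}-f_{\rho_t}\|^2=\sum_{l,p}q_{l,p}\Big\|\mathbb E_j\psi_{l,p}(\tilde\theta_j)M_j^p+\big(\mathbb E_j\psi_{l,p}(\tilde\theta_j)-\mu_t(\psi_{l,p})\big)\mathbb Eu^{\otimes p}\Big\|^2.\tag{E.5}$$
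Each norm is at most $C(\beta+\varepsilon)$, by Lemma 4(b), (E.1) and (E.4).

Finally, since $\|\mathbb Eu^{\otimes p}\|^2=\chi_p$, the same expansion gives
$$\|f_{\rho_t}-f^*\|^2=\sum_lq_l(1-\mu_t(a^l))^2+O(\kappa^2).$$
At $t=\tau T$, Lemma 2(b) shows that this converges to $q(1)r(\tau)^2=\|f^*\|^2r(\tau)^2$. This proves Theorem 1.

For the corollary, choose $\bar\tau$ with $r(\bar\tau)\|f^*\|<\delta/4$. For large $m$ and $d$, the function error is at most $\delta/4$ up to time $\bar\tau T$. At that time the mean-field and finite residuals have norms at most $\delta/4$ and $\delta/2$. Both norms are nonincreasing, which proves both claims. ∎

### E.2 Proof of Theorem 2

Here $\sqrt m\,\varepsilon\to0$. By Donsker's theorem and Skorokhod's representation, we may couple the initializations so that almost surely:

- $\mathcal G$ holds eventually;
- $B_m$ converges uniformly to a Brownian bridge $B$;
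- $\bar\theta_1(0)/\kappa\to x_0$, a standard Gaussian independent of $B$.

Then $\mathbb B(y)=B(\frac{1+y}2)-B(\frac{1-y}2)$ is a standard bridge, and $\tau_1=\tau(x_0)$ has the required law. Fix a realization, on which constants may now depend, and take the horizon larger than all times considered.

**The limiting equation.** By (E.4), both $\sqrt mD_t$ and $N_{l,p}(s)=\sqrt m(\hat\mu_{sT}-\mu_{sT})(\psi_{l,p})$ are uniformly bounded. In particular, Lemma 2 applies with $\omega=\hat\mu$.

Let $t/T\to\tau>0$ and fix $\theta\in(0,\pi/2)$. Consider the mean-field trajectory through $\pm\theta$ at time $t$. By Lemma 2(a) and monotonicity, its rescaled starting point converges to the solution of $\tau(x)=\tau$ with the corresponding sign. This limit does not depend on $\theta$. Lemma 2(a) and bounded convergence turn (E.3) into
$$\sqrt m\,D_t(\pm\theta)=\pm\int_0^\tau\sum_{l,p}\Gamma_{l,p}(s,\tau)N_{l,p}(s)\,ds+o(1).\tag{E.6}$$
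The coefficients $\Gamma_{l,p}$ are bounded and do not depend on $\theta$. They vanish if $l>k$ or $p=l$, since those terms carry extra powers of $\kappa$. By (B.5), $\Gamma_{k,0}=|H'(S(\tau))|/2$.

Also $\tilde F_t(\pm\theta)\to(1\pm r(\tau))/2$, by Lemma 2(b). Hence $\sqrt m$ times the bracket in (E.2) is asymptotically constant on each of $(-\pi/2,0)$ and $(0,\pi/2)$. For $0<p<l$, the function $\psi_{l,p}$ vanishes at $0$ and $\pm\pi/2$, so $N_{l,p}(\tau)\to0$ for every $\tau>0$. Only the term $(k,0)$ survives in (E.6). Then (E.2) gives, for every $l$,
$$N_{l,0}(\tau)=-\mathbb B(r(\tau))+H'(S(\tau))\int_0^\tau N_{k,0}(s)\,ds+o(1).$$
The error is bounded and tends to zero pointwise. Since $(rX)'=-Y$ and $r'=H'(S)r$, the limiting equation is solved by $-Y$. Grönwall's inequality now yields
$$N_{l,0}(\tau)\to-Y(\tau),\qquad\sqrt m\,D_t(\pm\theta)\to\pm\tfrac12|r'(\tau)|X(\tau).\tag{E.7}$$

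**Part (a).** Multiply (E.5) by $m$. The terms with $p=0$ converge to $q(1)Y(\tau)^2$. For $p\ge1$, the second summand is negligible, since $\chi_p\to0$.

In the first summand we may replace $\tilde\theta_j$ by $\bar\theta_j$. Indeed, the difference is
$$\int\psi_{l,p}'(\theta)\;\mathbb E_j\big[\mathbf 1(Q_j\le F_t(\theta))-\mathbf 1(Q_j\le\tilde F_t(\theta))\big]M_j^p\;d\theta,$$
which is $O(\beta m^{-1/4}+m^{-2/3})=o(m^{-1/2})$ by (C.1).

The vectors $\psi_{l,p}(\bar\theta_j)M_j^p$ are i.i.d. and centered. In $m\|\mathbb E_j\psi_{l,p}(\bar\theta_j)M_j^p\|^2$, the off-diagonal part has mean zero and variance at most $2\chi_{2p}\to0$. The diagonal part equals $(1-\chi_p)\mathbb E_j\psi_{l,p}(\bar\theta_j)^2$. By Lemma 2(b), it converges in probability to $r(\tau)\mathbf 1(p=l)$. The terms with $p\ge1$ thus contribute $q(1)r(\tau)$.

**Part (b).** By (E.1), it suffices to consider the latitudes $\tilde\theta_i$. By (E.7) and the continuity of $B$,
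$$\sqrt m\,\mathbb E_i|\tilde\theta_i-\bar\theta_i|=\int\big|\sqrt mD_t+B_m(\tilde F_t)-B_m(F_t)\big|\,d\theta\ \to\ \frac\pi2|r'(\tau)X(\tau)|.\tag{E.8}$$

**Part (c).** Assume $x_0>0$, the other case being symmetric. Uniformly in $t$,
$$F_t(\theta_1^*(t))=Q_1+O(m^{-1/2}).\tag{E.9}$$
So for every small $\zeta>0$, the path $\theta_1^*$ eventually lies between the mean-field trajectories started at $\kappa(x_0\pm\zeta)$. The same is true of $\bar\theta_1$. By Lemma 2(a), both $\hat t/T$ and $\bar t/T$ converge to $\tau_1$.

At time $\hat t$ we have $\theta_1^*=\pi/6+O(\varepsilon)$, and $\tilde\varphi\le C/T$ near $\pi/6$. Therefore $\tilde F_{\hat t}(\pi/6)=Q_1+O(\varepsilon)$. Since $Q_1=F_{\bar t}(\pi/6)$,
$$F_{\bar t}(\pi/6)-F_{\hat t}(\pi/6)=D_{\hat t}(\pi/6)+O(\varepsilon).$$
We have $\partial_tF_t=-\varphi_tv$, so by Lemma 2(c) the left side is $(\hat t-\bar t)(|r'(\tau_1)|+o(1))/(2T)$. By (E.7), the right side is $(|r'(\tau_1)|X(\tau_1)+o(1))/(2\sqrt m)$. This proves (c). ∎

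### E.3 Proof of Theorem 3

Keep the coupling above, with $x_0>0$. Up to $O(\varepsilon)$, $\|\Delta_t(1)\|$ is the length of the chord between latitudes $\theta_1^*$ and $\bar\theta_1$ on one meridian. Both latitudes lie in $(0,\pi/2)$. By the comparison following (E.9), their difference tends to zero uniformly when $t/T$ stays away from $\tau_1$. This settles the case $\tau_1>\bar\tau$, so assume $\tau_1<\bar\tau$.

Suppose $m/T^2\to0$. Almost surely $X(\tau_1)\ne0$, since $X(\tau)$ is a nondegenerate Gaussian for each $\tau>0$. Theorem 2(c) then gives $|\hat t-\bar t|\to\infty$. By (B.3) and (D.4), each latitude crosses any compact subinterval of $(0,\pi/2)$ monotonically and in bounded time. At time $(\hat t+\bar t)/2$, one of them therefore tends to $0$ and the other to $\pi/2$. The supremum tends to $\sqrt2$.

Suppose $m/T^2\to\infty$, and that $|\theta_1^*(t)-\bar\theta_1(t)|\ge3\zeta>0$ at some times $t$ along a subsequence. Then $t/T\to\tau_1$. The interval between the two latitudes contains a subinterval of $[\zeta,\pi/2-\zeta]$ of length $\zeta$. By Lemma 2(c), its $\mu_t$-mass is at least a positive constant times $1/T$. By (E.9), this mass is $O(m^{-1/2})=o(1/T)$, a contradiction. Since $T^2=d^{k-2}$, the theorem follows. ∎

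### E.4 The Squared Coupling Error

Fix $t=\tau T$ with $\tau>0$. Consider the neurons for which the interval between $\tilde\theta_i$ and $\bar\theta_i$ meets $[\pi/6,\pi/3]$. By (4.1) and (E.4), their quantiles lie in an interval of length $O(1/T+m^{-1/2})$. By (C.2), they form a fraction of at most that order.

Restricting the integral in (E.8) to $[\pi/6,\pi/3]$ and using (E.1), we see that these neurons contribute at least order $m^{-1/2}$ to $\mathbb E_i\|\Delta_t(i)\|$. Cauchy–Schwarz then gives $m\,\mathbb E_i\|\Delta_t(i)\|^2\gtrsim\min(T,\sqrt m)$, with an almost surely positive random constant, as claimed in Section 5. ∎
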